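# Proportionality of Phragmén's Rule with Redistribution: Tight Bounds for Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Lee and Talmon proposed GPseq, a Phragmén-type budgeting rule that may redistribute the costs of earlier items in every iteration. We determine, up to an additive constant, what it guarantees to the members of a cohesive group. Let the cheapest item cost 1. Suppose that a fraction $s$ of the voters, entitled to $\ell=sL$ out of the limit $L$, all approve an unfunded item of cost $K\le\ell$. Then they approve on average at least $\ln(\ell/K)/\lambda-3$ funded items, where $\lambda\ge1$ solves $\lambda e^{1-\lambda}=s$. For every rational $s<1$ and all integers $L$ and $1\le K\le sL$, we construct an instance without ties in which every member receives at most $\ln(\ell/K)/\lambda+3$, in number and in cost. Without redistribution, the known guarantee is linear in $\ell/K$. For unit costs, our bounds give the proportionality degree of the maximin support method within 3. We also prove the conjecture of Aziz, Lee and Talmon that computing an exhaustive BPJR-W budget is NP-hard, already for two voters when costs are written in binary.

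## 1 Introduction

> "With respect to the axiomatic properties considered in this paper, seq-Phragmén is indistinguishable from the maximin support method" — Sánchez-Fernández et al. [14]

> "[O]ne primarily needs to understand these tradeoffs; in particular the extent to which properties of interest are violated" — Skowron [15]

In participatory budgeting (PB), voters decide which items to fund within a spending limit. Aziz, Lee and Talmon [1] introduced proportionality axioms for this setting. The rule they recommend, GPseq, runs in polynomial time and satisfies their axiom Local-BPJR-L.

GPseq adds items one at a time. It charges their costs to the voters who approve them, and keeps the largest charge as small as possible. It is presented in [1] as a generalization of Phragmén's sequential rule, with one liberty: the costs of items chosen earlier may be redistributed. This liberty looks like an improvement, since it can only lower the largest charge for a given set of items.

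The axioms of [1] cannot tell whether it is one. They credit a group with every funded item that at least one member approves. A neighborhood that agrees on ten projects may thus count as served by ten other projects, each useful to a different tenth of its residents. We ask how far the guarantee of GPseq can be strengthened toward one for the members themselves.

**Contributions.** Let the cheapest item cost 1. For $s\in(0,1]$, let $\lambda(s)$ be the unique solution $\lambda\geq 1$ of
$$\lambda e^{1-\lambda}=s .$$
For example, $\lambda(1)=1$, $\lambda(1/2)\approx2.68$ and $\lambda(1/10)\approx4.89$. In general $\lambda(s)=\Theta(\ln(e/s))$.

Consider a fraction $s$ of the voters, entitled to $\ell=sL$, who all approve an unfunded item of cost $K\le \ell$. The worst-case number of funded items that they approve under GPseq is
$$\frac{\ln(\ell/K)}{\lambda(s)}\pm3 .$$
The lower bound holds for the average member, for all costs and all tie-breaking (Proposition 1). The upper bound is attained for every rational $s<1$ and all integers $L$ and $1\le K\le sL$. It holds for every member at once, bounds total cost as well as number, and involves no ties (Proposition 3).

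Without redistribution, a group that agrees on $\lfloor\ell/K\rfloor$ items of cost $K$ approves on average at least $(\lfloor\ell/K\rfloor-1)/2$ funded items [8]. Redistribution therefore turns a linear guarantee into a logarithmic one. Table 1 shows the consequences for committee voting.

One might instead strengthen the result of [1] by using another efficient rule and a stronger axiom. The one entry left open in their complexity table is the computation of exhaustive BPJR-W budgets. We confirm their conjecture that this is NP-hard, with two voters and costs written in binary (Proposition 6).

### 1.1 Related Work

With unit costs, GPseq is the *maximin support method* of Sánchez-Fernández et al. [14], as Brill et al. [5] point out. This method satisfies proportional justified representation [13] and fails extended justified representation (EJR) [2]; see [14]. Cevallos and Stewart [7] show that it approximates the optimal maximin support within a factor of 2. Brill et al. [5] prove guarantees for groups in PB that go beyond Local-BPJR-L, and these too count the items approved by at least one member.

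Average satisfaction was proposed as a measure in [13]. The work closest to ours is by Skowron [15]. He shows that the proportionality degree is about $\ell/2$ for Phragmén's sequential rule, and 1 for the rule that minimizes the largest load globally (see [6] for both rules). Filos-Ratsikas et al. [8] extend the linear bound to PB, for Phragmén's sequential rule and for Equal Shares. GPseq is sequential like Skowron's first rule and redistributes like his second. To our knowledge, its degree has not been determined before.

Our construction uses three earlier ideas. Outside voters who approve the items competing with those of the group appear in the examples of [15]. Keeping loads equal by moving a few voters to each new item is the principle of reservoir sampling [16] and jump consistent hashing [11]. Pairing large values with small ones, to keep a sum nearly constant, is the basic step of the rearrangement algorithm [12].

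Computing a BPJR-L budget is NP-hard for one voter [1], and [3, 4] study the complexity of related axioms under additive utilities. These works measure entitlements against the limit. BPJR-W measures them against the amount spent, which the algorithm chooses.

## 2 Preliminaries

An instance has items $C$ with costs $w(c)$, normalized so that $\min_c w(c)=1$, and a limit $L$. It has a set $V$ of $n$ voters with ballots $A_i\subseteq C$. A budget $W\subseteq C$ is *feasible* if $w(W)\le L$. A feasible budget is *exhaustive* if no further item can be added to it within the limit.

The *share* of a group $S\subseteq V$ is $\mu(S)=|S|/n$, and its *entitlement* is $\mu(S)L$. We write $N(X)$ for the set of voters who approve at least one item of $X$.

A *load distribution* for $X$ splits the cost of each item of $X$ among the voters who approve it. Let $\tau(X)$ be the least $t$ for which some load distribution gives every voter a load of at most $t/n$. Then $\tau(\emptyset)=0$, the function $\tau$ is monotone, and for nonempty $X$,
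$$\tau(X)\ \ge\ \frac{w(X)}{\mu(N(X))}\ \ge\ w(X).\tag{1}$$
Call a set $X$ of unit-cost items *balanced* if the voters in $N(X)$ can be assigned, possibly fractionally, to items of $X$ that they approve, so that all items receive the same share. For a balanced set, the first inequality in (1) is an equality.

**Definition 1 (GPseq [1]).** Start with $W=\emptyset$. An item $c\notin W$ is *eligible* if some voter approves it and $w(W)+w(c)\le L$. While an eligible item exists, add one that minimizes $\tau(W\cup\{c\})$.

**Definition 2 (Average satisfaction).** The average satisfaction of a nonempty group $S$ is
$$\operatorname{avg}_S(W)=\frac1{|S|}\sum_{i\in S}|A_i\cap W| .$$

Every item costs at least 1. So a lower bound on $\operatorname{avg}_S(W)$ is also a lower bound on the average of $w(A_i\cap W)$.

**Committee voting.** This is the case of unit costs and an integer limit $L=k$. The *proportionality degree* $d(\ell,k)$ of a rule [15] is the supremum of the numbers $\gamma$ with the following property: every group of share at least $\ell/k$ that unanimously approves at least $\gamma$ items has average satisfaction at least $\gamma$. The *utilitarian guarantee* [10] is the worst-case ratio between $\sum_{i\in V}|A_i\cap W|$ and the largest value of this sum over feasible budgets.

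## 3 Proportionality Bounds for PB

We first prove the guarantee and then construct instances that match it. Afterwards we turn to committees and to BPJR-W.

| Rule | Proportionality degree | Utilitarian guarantee |
|---|---|---|
| Sequential, no redistribution | at least $(\ell-1)/2$ | $\Theta(1/\sqrt k)$ |
| **GPseq (maximin support method)** | $\ln\ell/\lambda(\ell/k)\pm3$ for $1\le\ell<k$ (Prop. 4) | $(1+o(1))\ln k/k$ (Prop. 5) |
| Global minimization of the largest load | 1 in the worst case over $k$ | $\Theta(1/k)$ |

*Table 1: Load-balancing rules for committees of size $k$. The first and last rows are from [10, 15].*

### 3.1 A Logarithmic Guarantee

The following example shows how redistribution hurts a group. Its members go on paying for the first item they receive, so they never appear to be underserved.

**Example 1.** Take unit costs and integers $\ell\ge1$ and $L\ge(\ell+1)^2$. Put $q=\ell+1$. A group $S$ of share $s=\ell/L$ is split into $q$ equal blocks. All its members approve the same $\ell$ items, and block $p$ also approves an item $d_p$. The other voters approve $d_1,\dots,d_L$.

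Any $j$ of the items $d_1,\dots,d_q$ form a balanced set, with $\tau=j/(1-s+sj/q)\le q<1/s$. A set containing a common item of $S$ has $\tau\ge1/s$, and an item $d_p$ with $p>q$ reaches fewer new voters. So GPseq first selects $d_1,\dots,d_q$.

Each block has share below $1/L$. Hence every set of $j$ items $d_p$ that includes the first $q$ is balanced and has $\tau=j$, the least value that (1) allows. If ties are broken toward these items, GPseq outputs $\{d_1,\dots,d_L\}$. Every member of $S$ then approves a single funded item, however large $\ell$ is.

The example needs a small share. For a fixed share, the burden that old items can place on the group eventually falls short, and new items must reach its members.

**Proposition 1.** *Let $W$ be an output of GPseq. Let $S$ be a group of share $s>0$ and entitlement $\ell=sL$. Suppose that all its members approve an item $c^*\notin W$ of cost $K\le\ell$. Then*
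$$\operatorname{avg}_S(W)\ \ge\ \frac{\ln(\ell/K)}{\lambda(s)}-3 .$$

*Proof.* Let $c_1,\dots,c_m$ be the items in the order of selection. Put $W_j=\{c_1,\dots,c_j\}$, $P_j=w(W_j)$ and $m_j=\mu(S\cap N(\{c_j\}))$. Define $f(y)=m_j/w(c_j)$ for $y\in(P_{j-1},P_j]$, and $f(y)=0$ for $y>P_m$. With $F(t)=\int_0^tf$, we have
$$F(L)=\sum_j m_j=s\cdot\operatorname{avg}_S(W).$$

Fix $t\in(0,L]$, and let $j\ge 0$ be the largest index with $\tau(W_j)\le t$. We claim that $\tau(W_j\cup\{c^*\})>t$. Otherwise (1) gives $w(W_j\cup\{c^*\})\le t\le L$, so $c^*$ is eligible in iteration $j+1$. That iteration then takes place and yields $\tau(W_{j+1})\le t$, contrary to the choice of $j$.

Take a load distribution for $W_j$ with all loads at most $t/n$. The total load of $S$ exceeds $st-K$, for otherwise $S$ would have room to pay for $c^*$. An item $c_p$ places on $S$ a load of at most
$$\min\{w(c_p),\,t\,m_p\}=\int_{P_{p-1}}^{P_p}\min\{1,tf(y)\}\,dy .$$
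Also $P_j\le t$ by (1). Hence, for every $b\in(0,1)$,
$$st-K<\int_0^t\min\{1,tf(y)\}\,dy\le bt+t\big(F(t)-F(bt)\big).\tag{2}$$

Next we choose $b$. The function $g(b)=b+b\ln(1/b)$, with $g(0)=0$, is an increasing concave bijection of $[0,1]$. Its inverse $a$ is increasing and convex, and $a(s)=e^{1-\lambda(s)}=s/\lambda(s)$.

Put $\bar a(y)=a(\max\{0,s-K/y\})$, which is nondecreasing in $y$. For $t\in(K/s,L]$, take $b=\bar a(t)\in(0,1)$ in (2). This gives
$$F(t)-F(bt)\ \ge\ g(b)-b\ =\ b\ln(1/b)\ \ge\ \int_{bt}^t\bar a(y)\,\frac{dy}y .$$
Start at $t=L$, and repeatedly replace $t$ by $\bar a(t)\,t$ until $t\le K/s$. This takes finitely many steps, because $\bar a(t)\le\bar a(L)<1$. Summing the inequalities and substituting $u=K/(sy)$, we get
$$F(L)\ \ge\ \int_{K/s}^L\bar a(y)\,\frac{dy}y\ =\ \int_{K/\ell}^1a(s-su)\,\frac{du}u .\tag{3}$$

It remains to compare $a(s-su)$ with $a(s)$. By convexity, the slope of $a$ over $[s-su,s]$ is at most its slope over $[1-u,1]$. So
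$$a(s)-a(s-su)\le s\big(1-a(1-u)\big).$$
Moreover, $1-g(b)=\int_b^1\ln(1/x)\,dx\ge(1-b)^2/2$, which gives $1-a(1-u)\le\min\{1,\sqrt{2u}\}$. Since
$$\int_0^1\min\{1,\sqrt{2u}\}\,\frac{du}u=2+\ln2<3,$$
inequality (3) yields $F(L)\ge a(s)\ln(\ell/K)-3s$. Dividing by $s$ completes the proof. ∎

### 3.2 A Matching Construction

To match Proposition 1, we keep the funded set balanced in every iteration while giving each member of the group few items.

Think of the items as consecutive intervals on a line that measures money spent. A member is a sequence of points on this line. She approves the items that contain her points, and at each moment she pays for the item containing her latest point. We need a random sequence whose latest point is always well spread out. We also need it to grow quickly with probability one, so that no member is lucky.

**Proposition 2.** *Let $s\in(0,1)$ and $\lambda=\lambda(s)$. There is a random sequence $1<y_1<y_2<\cdots$ such that, for all $1\le x<x'\le t$:*

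1. *almost surely, $y_r\ge e^{(r-1)\lambda-1}$ for all $r$;*
2. *$\Pr[\text{some }y_r\in(x,x']]\le\ln(x'/x)$;*
3. *$\Pr[\text{some }r\text{ has }y_r\in(x,x']\text{ and }y_{r+1}>t]\le(x'-x)/(st)$.*

*Moreover, $\Pr[y_1>t]\le1/(st)$ for all $t\ge1$.*

*Proof.* Put $\alpha=e^{1-\lambda}$, so that $\alpha\lambda=s$ and $\alpha<1$. We write $|J|$ for the Lebesgue measure of a set $J$.

*A sequence of concave functions.* For a concave function $\varphi:[0,1]\to[0,1]$, define its nonincreasing rearrangement by
$$\varphi^*(v)=\sup\big\{\min\nolimits_I\varphi\ :\ I\subseteq[0,1]\text{ is a closed interval of length }v\big\}.$$
The sets $\{\varphi>z\}$ are intervals, so $|\{\varphi^*>z\}|=|\{\varphi>z\}|$ for all $z$. The function $\varphi^*$ is concave. Indeed, a convex combination of two intervals has the corresponding combination of their lengths, and the minimum of $\varphi$ on it is at least the corresponding combination of the two minima.

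If $h\ge0$ is concave and nonincreasing, then $uh(u)$ is concave. To see this, let $u=\theta u'+(1-\theta)u''$ with $\theta\in[0,1]$. Then
$$uh(u)\ge\theta u'h(u')+(1-\theta)u''h(u'')-\theta(1-\theta)(u'-u'')\big(h(u')-h(u'')\big),$$
and $(u'-u'')(h(u')-h(u''))\le0$.

We can therefore define concave nonincreasing functions on $[0,1]$ by
$$h_1\equiv1,\qquad h_{r+1}=\big(\alpha u\,h_r(u)\big)^* .$$
Rearrangement preserves pointwise order and fixes $h_r$, so $h_{r+1}\le h_r$. It also preserves the integral of the logarithm. As $\int_0^1\ln(\alpha u)\,du=-\lambda$, we obtain
$$\int_0^1\ln h_r(u)\,du=-(r-1)\lambda.\tag{4}$$
Concavity gives $h_r(u)\ge(1-u)h_r(0)$, so the left side of (4) is at least $\ln h_r(0)-1$. Hence
$$h_r(u)\le h_r(0)\le e^{1-(r-1)\lambda}.\tag{5}$$

*The random sequence.* Equip $\Omega=(1,\infty)\times(0,1)$ with the measure $d\nu=dy\,du/(\lambda y)$. For $y>1$ and $r\ge1$, let
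$$J_r(y)=\{u\in(0,1):h_r(u)>1/y\ge h_{r+1}(u)\},\qquad R_r=\{(y,u)\in\Omega:u\in J_r(y)\}.$$
By (5), the sets $R_r$ partition $\Omega$. By (4),
$$\nu(R_r)=\frac1\lambda\int_0^1\ln\frac{h_r(u)}{h_{r+1}(u)}\,du=1 .$$
Let $\nu_r$ be the restriction of $\nu$ to $R_r$. It is a probability measure, and its first coordinate has density $|J_r(y)|/(\lambda y)$.

Suppose that $(y,u)$ has law $\nu_r$, and put $z=y/(\alpha u)$. For fixed $u$, this change of variable preserves the measure $dy/y$. The condition $(y,u)\in R_r$ becomes
$$\alpha u\,h_r(u)>1/z\ge\alpha u\,h_{r+1}(u).$$
Since rearrangement preserves the measures of superlevel sets, the values of $u$ that satisfy this condition have measure
$$|\{h_{r+1}>1/z\}|-|\{h_{r+2}>1/z\}|=|J_{r+1}(z)| .$$
So $z$ has the same law as the first coordinate under $\nu_{r+1}$.

Now draw $(y_1,u_1)$ from $\nu_1$. Given $(y_r,u_r)$, set $y_{r+1}=y_r/(\alpha u_r)$ and draw $u_{r+1}$ uniformly from $J_{r+1}(y_{r+1})$. By induction, $(y_r,u_r)$ has law $\nu_r$. Consequently, for every measurable $E\subseteq\Omega$,
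$$\Pr[\text{some }(y_r,u_r)\in E]\le\sum_r\nu_r(E)=\nu(E).\tag{6}$$

*The stated properties.* We have $y_r>1/h_r(u_r)$, so (5) gives property 1. Property 2 is (6) for $E=(x,x']\times(0,1)$, together with $\lambda\ge1$.

For property 3, note that $y_{r+1}>t$ means $u_r<y_r/(\alpha t)$. By (6), the probability in question is at most
$$\int_x^{x'}\frac y{\alpha t}\cdot\frac{dy}{\lambda y}=\frac{x'-x}{st}.$$
Finally, $|J_1(y)|=|\{u\in(0,1):\alpha u\le1/y\}|\le1/(\alpha y)$. So $y_1$ has density at most $1/(sy^2)$, and $\Pr[y_1>t]\le1/(st)$. ∎

Next we turn this sequence into a finite election.

**Proposition 3.** *Let $s\in(0,1)$ be rational. Let $K$ and $L$ be integers with $1\le K\le\ell$, where $\ell=sL$. There is an instance with limit $L$ and a group $S$ of share $s$ with the following properties.*

1. *The members of $S$ all approve a set $T$ of items of cost $K$, whose size can be prescribed freely.*
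2. *GPseq meets no ties, and outputs a set $W$ of $L$ unit-cost items disjoint from $T$.*
3. *Every $i\in S$ satisfies*
$$w(A_i\cap W)=|A_i\cap W|\le\frac{\ln(\ell/K)}{\lambda(s)}+3 .$$

*Proof.* The items are those of $T$ and unit-cost items $d_1,\dots,d_L$. Write $D_j=\{d_1,\dots,d_j\}$.

*The ballots of the group.* Let $\beta(s)=2+(1+\ln(L/K))/\lambda(s)$. The function $\beta$ is continuous and increasing. So we can fix a rational $\sigma\in(s,1)$ with $\lfloor\beta(\sigma)\rfloor=\lfloor\beta(s)\rfloor$.

Take the sequence of Proposition 2 for $\sigma$, and an independent $y_0$ that is uniform on $(0,1]$. Define the random set
$$B=\{d_p\in D_L:\ Ky_r\in(p-1,p]\text{ for some }r\ge0\}.$$
We claim the following.

- **(B1)** Almost surely, $|B|\le\lfloor\beta(s)\rfloor$ and $|B\cap D_K|=1$.
- **(B2)** $\Pr[d_p\in B]\le1/K$ for all $p$, with equality for $p\le K$.
- **(B3)** For $K\le j\le L$ and $p\le j$, the probability that $d_p$ has the highest index in $B\cap D_j$ is at most $1/(\sigma j)$.

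By property 1 of Proposition 2, at most $1+(1+\ln(L/K))/\lambda(\sigma)$ indices $r\ge1$ have $Ky_r\le L$. The point $Ky_0$ is the only one in $(0,K]$, and it is uniform there. This proves (B1), and (B2) for $p\le K$. For $p>K$, property 2 gives $\Pr[d_p\in B]\le\ln\frac p{p-1}\le1/K$.

For (B3) with $p>K$, apply property 3 with $x=(p-1)/K$, $x'=p/K$ and $t=j/K$. For $p\le K$, the event requires both $Ky_0\in(p-1,p]$ and $y_1>j/K$. By independence, its probability is at most $\frac1K\cdot\frac K{\sigma j}$.

Conditions (B1)–(B3) are finitely many linear constraints, with rational coefficients, on the law of $B$. They have a solution, so they have a rational one. We let the members of $S$ cast the ballots $B\cup T$ in these rational proportions.

Write $\lambda=\lambda(s)$. Since $1+\ln(1/s)=\lambda-\ln\lambda$, we have
$$\beta(s)=2+\frac{\ln(\ell/K)+\lambda-\ln\lambda}{\lambda}\le\frac{\ln(\ell/K)}\lambda+3 .$$
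It therefore suffices to make GPseq output $D_L$ without ties.

*The other voters.* Choose rationals $\varepsilon_1>\dots>\varepsilon_L>0$ whose sum $\varepsilon$ satisfies
$$(L+1)\varepsilon\le1-s/\sigma.\tag{7}$$
Note that $1-s/\sigma<1-s$. For each $p$, a group $Z_p$ of share $\varepsilon_p$ approves only $d_p$. The remaining voters form a group $O$ of share $1-s-\varepsilon>0$, and they approve exactly $D_L$. All shares are rational, so some finite $n$ realizes them. By (B1) and (B2),
$$M_j:=\mu(N(D_j))=\mu(O)+s\min\{1,j/K\}+\varepsilon_1+\dots+\varepsilon_j .$$

*Every $D_j$ is balanced.* Assign $Z_p$ to $d_p$ for $p\le j$. Assign each member of $S\cap N(D_j)$ to her approved item of highest index in $D_j$. We check that no item $d_p$ has received more than $M_j/j$.

- If $j\ge K$, then (B3) and (7) bound its share by $\frac{s}{\sigma j}+\varepsilon\le\frac{1-\varepsilon}j\le\frac{M_j}j$.
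- If $j<K$, then its share is $\frac sK+\varepsilon_p\le\frac sK+\frac{1-s-\varepsilon}j\le\frac{M_j}j$, again by (7).

The voters in $O$ approve all these items, so they can raise every share to exactly $M_j/j$. Thus $\tau(D_j)=j/M_j$.

*GPseq selects $d_j$ in iteration $j$.* Suppose that it has selected $D_{j-1}$, where $j\le L$. The item $d_j$ is eligible, and we show that every other choice gives a value of $\tau$ strictly above $j/M_j$.

First consider $d_p$ with $p>j$. By (B2), the members of $S$ who approve an item of $D_{j-1}\cup\{d_p\}$ have share at most $s\min\{1,j/K\}$. As $\varepsilon_p<\varepsilon_j$, we get $\mu(N(D_{j-1}\cup\{d_p\}))<M_j$. The claim follows from (1).

Now consider $c\in T$. If $j<K$, then $M_j>sj/K$, and so
$$\tau(D_{j-1}\cup\{c\})\ge\tau(\{c\})=K/s>j/M_j .$$
If $j\ge K$, then $D_{j-1}\cup\{c\}$ costs at least $j$, and the voters who approve one of its items have share at most $M_j-\varepsilon_j$. The claim again follows from (1).

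After $L$ iterations the limit is reached, and the output is $D_L$. ∎

**Remark 1.** With $|T|=\lfloor\ell/K\rfloor$, the group can afford all of $T$, which costs more than $\ell/2$. EJR with cost utilities [5] would give some member approved items of total cost at least $w(T)$. Under GPseq, no member receives more than $\ln\ell+3$. So GPseq satisfies no constant-factor relaxation of EJR, for any fixed rational share $s<1$.

**Tie breaking and lookahead.** No tie-breaking rule avoids Proposition 3, since no ties occur. For $K=1$, looking several iterations ahead does not help either. In that case $N(D_j)$ contains $S$, $O$ and the $j$ largest groups $Z_p$. By (1), $D_j$ is then the unique minimizer of $\tau$ among all sets of $j$ items.

### 3.3 Committee Voting

For unit costs, the two bounds determine the proportionality degree of the maximin support method, for each committee size.

**Proposition 4.** *For integers $1\le\ell<k$, the proportionality degree of GPseq satisfies*
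$$\left|\,d(\ell,k)-\frac{\ln\ell}{\lambda(\ell/k)}\right|\le3 .$$

*Proof.* Let $\gamma=\ln\ell/\lambda(\ell/k)-3$. Consider a group of share $s\ge\ell/k$ that unanimously approves at least $\gamma$ items. If $\gamma\le0$, or if all these items are funded, its average satisfaction is at least $\gamma$. Otherwise Proposition 1 applies with $K=1$. It gives the same conclusion, because $\ln(sk)/\lambda(s)$ is nondecreasing for $s\ge 1/k$.

The upper bound is Proposition 3 with $K=1$, $s=\ell/k$ and $T$ sufficiently large. ∎

The loss is not confined to minorities. It also lowers the total satisfaction of the electorate.

**Proposition 5.** *Let $k\ge2$ and $H_k=\sum_{j\le k}1/j$. For unit costs, the utilitarian guarantee of GPseq lies between $H_k/(k+H_k)$ and $(\ln k+4)/(k-1)$.*

*Proof.* Let $U(X)=\sum_{c\in X}\mu(N(\{c\}))$, which is the total satisfaction divided by $n$. If GPseq funds every approved item, its output $W$ is optimal. Otherwise $|W|=k$. Let $c^*$ be an unfunded item with the most approvals, and let $s>0$ be the share of its supporters. Every feasible budget $X$ has $U(X)\le U(W)+ks$.

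Let $W_j$ be the first $j$ selected items. We show by induction that $\tau(W_j)\le j/s$. The items of $W_{j-1}$ place a load of at most $j-1$ on the supporters of $c^*$. These voters can jointly carry a load of $j$ when each carries $j/(sn)$. Hence $\tau(W_j)\le\tau(W_{j-1}\cup\{c^*\})\le j/s$.

By (1) and monotonicity, the $j$th item is approved by a share of at least $s/j$. So $U(W)\ge sH_k$, and the lower bound follows.

For the upper bound, use Proposition 3 with $K=1$, $s=1-1/k$ and $|T|=k$. Then $U(T)\ge k-1$, whereas $U(W)\le s(\ln k+3)+(1-s)k\le\ln k+4$. ∎

### 3.4 Exhaustive BPJR-W Budgets

We now ask whether some other efficient rule could return exhaustive budgets that satisfy the following axiom.

**Definition 3 (BPJR-W [1]).** A budget $W$ satisfies *BPJR-W* if the following holds for every $\ell\in[1,w(W)]$. Whenever $|S|\ge\ell n/w(W)$ and $w(\bigcap_{i\in S}A_i)\ge\ell$,
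$$w\Big(W\cap\bigcup_{i\in S}A_i\Big)\ \ge\ \max\Big\{w(T):T\subseteq\bigcap_{i\in S}A_i,\ w(T)\le\ell\Big\}.$$

Exhaustive BPJR-W budgets always exist [1, 5]. With two voters, taking $S=\{i\}$ and $\ell=w(T)$ shows that such a budget satisfies
$$T\subseteq A_i\ \text{ and }\ w(T)\le w(W)/2\quad\Longrightarrow\quad w(A_i\cap W)\ge w(T).\tag{8}$$

The obstacle to a reduction is that an algorithm can spend less, and so lower the entitlements until a hard bundle is no longer owed. We prevent this with a ladder of items, one of which is owed whenever too little is spent.

A passage suppressed in the arXiv source file of [1] uses a second voter who approves filler items, and we borrow this idea. The reduction there has exponential size, because the number of filler items equals the sum of the input integers.

**Proposition 6.** *Computing an exhaustive BPJR-W budget is NP-hard when costs are integers written in binary, even for two voters with disjoint ballots.*

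*Proof.* We reduce from Subset Sum [9]: given positive integers $q_1,\dots,q_m$ and $Q$, decide whether some of the $q_j$ sum to $Q$. After scaling, all these numbers are multiples of 16. Put $H=Q+1$ and $L=2H$, and let
$$R=\{2,\ 3,\ Q/2-2\}\ \cup\ \{2^p+2:\ p\ge2,\ 2^p+2<Q/2\}.$$
Every element of $R$ is congruent to 2 or 3 modulo 4, and the largest is $Q/2-2$. In the increasing list $1,2,3,6,\dots,Q/2-2$ of the elements of $R\cup\{1\}$, each term is at most twice the preceding one. Taking the largest term below $\delta$, we see that
$$\text{every integer }\delta\in[2,Q-4]\text{ has some }r\in R\cup\{1\}\text{ with }\delta/2\le r<\delta.\tag{9}$$

Voter 1 approves items of costs $q_1,\dots,q_m$, and one *ladder item* of cost $H-r$ for each $r\in R$.

Voter 2 approves separate items of costs $1,2,4,\dots,2^{p-1}$, where $p$ is the largest integer with $2^p-1\le H$. She also approves one item of cost $H-2^p+1$, if this number is positive. Her items cost $H$ in total, and every integer from 0 to $H$ is the cost of a bundle of them. This completes the construction, which has polynomial size.

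Let $W$ be an exhaustive BPJR-W budget, and put $z_i=w(A_i\cap W)$.

We first show that $z_2=H$. Suppose that an item of voter 2, of cost $x\ge1$, is unfunded. Then $z_2\le H-x$, and exhaustiveness gives
$$w(W)\ge2H-x+1\ge2(H-x+1).$$
Voter 2 approves a bundle of cost $H-x+1$, so (8) is violated.

Hence $\delta:=H-z_1$ is nonnegative, and $w(W)/2=H-\delta/2$. Some item of voter 1 is funded, since otherwise a ladder item would still fit. Each of her items costs more than 8, so $\delta\le Q-4$.

Each ladder item costs more than $H/2$, so at most one is funded. If one is funded, then $\delta$ is congruent to 2 or 3 modulo 4. If none is, then $\delta$ is congruent to 1. In particular $\delta\ge1$, and $\delta=1$ implies that some of the $q_j$ sum to $Q$.

Conversely, suppose that some of the $q_j$ sum to $Q$, but $\delta\ge2$. Take $r$ as in (9). Voter 1 approves a bundle of cost $H-r$: a ladder item if $r\in R$, and the Subset Sum solution if $r=1$. Since
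$$z_1=H-\delta<H-r\le w(W)/2,$$
this contradicts (8).

So the Subset Sum instance has a solution if and only if $z_1=Q$. ∎

## 4 Conclusions

The guarantee of GPseq extends from groups to their members, but only logarithmically, and we have determined it up to an additive constant. The loss comes from redistribution. Without that step, Phragmén's rule gives members a linear guarantee [8, 15]. Where individual satisfaction matters, this is a reason to prefer the original rule. We have also settled the open entry in the complexity table of [1], by a reduction that relies on large costs.

Two questions remain. We have not bounded the number of voters in Proposition 3, and it would be useful to know how the guarantee improves for small electorates. It would also be useful to know whether a rule that redistributes only a fixed fraction of each earlier cost can retain a linear guarantee.

## References

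[1] H. Aziz, B. E. Lee, N. Talmon. Proportionally representative participatory budgeting: Axioms and algorithms. AAMAS 2018. arXiv:1711.08226.

[2] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48, 2017.

[3] C. Baharav, J. de Raaij, A. Totschnig. The complexity of justified representation with additive utilities. arXiv:2609.02030, 2026.

[4] N. Boehmer, C. Dong, L. Kreisel, M. Utke. Approval-based multiwinner voting with candidate qualities. arXiv:2609.08830, 2026.

[5] M. Brill, S. Forster, M. Lackner, J. Maly, J. Peters. Proportionality in approval-based participatory budgeting. AAAI 2023. arXiv:2302.03672.

[6] M. Brill, R. Freeman, S. Janson, M. Lackner. Phragmén's voting methods and justified representation. *Mathematical Programming* 203, 2024.

[7] A. Cevallos, A. Stewart. A verifiably secure and proportional committee election rule. AFT 2021.

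[8] A. Filos-Ratsikas, S. Gogulapati, G. Kalantzis. Proportionality degree in participatory budgeting. arXiv:2603.09660, 2026.

[9] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] M. Lackner, P. Skowron. Utilitarian welfare and representation guarantees of approval-based multiwinner rules. *Artificial Intelligence* 288, 2020.

[11] J. Lamping, E. Veach. A fast, minimal memory, consistent hash algorithm. arXiv:1406.2294, 2014.

[12] G. Puccetti, L. Rüschendorf. Computation of sharp bounds on the distribution of a function of dependent risks. *Journal of Computational and Applied Mathematics* 236, 2012.

[13] L. Sánchez-Fernández, E. Elkind, M. Lackner, N. Fernández, J. A. Fisteus, P. Basanta Val, P. Skowron. Proportional justified representation. AAAI 2017.

[14] L. Sánchez-Fernández, N. Fernández-García, J. A. Fisteus, M. Brill. The maximin support method: An extension of the D'Hondt method to approval-based multiwinner elections. *Mathematical Programming* 203, 2024. Quoted from arXiv:1609.05370.

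[15] P. Skowron. Proportionality degree of multiwinner rules. EC 2021. Quoted from arXiv:1810.08799.

[16] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software* 11, 1985.
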